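# A Finite Basis for Stable Set Reductions

Claude

*Autonomous unpublished manuscript*

**Abstract**

Dozens of reductions are known for the maximum stable set (MSS) problem. This paper shows that one of them generates all the others, provided that it may be undone as well as applied. The reduction is the projection of an edge at a nearly-simplicial node, restricted so that every deleted node has degree at most three. If one subgraph can be substituted for another in every surrounding graph, with a fixed change in the stability number, then the substitution is a sequence of these projections and their inverses, and quadratically many nodes suffice at every stage. When the intermediate graphs are unrestricted, the least number of steps is polynomially related to the least size of an Extended Frege proof that explicit circuits transfer stable sets in both directions. Finally, some growth is unavoidable. For a fixed $\varepsilon>0$ and almost every 27-regular graph with $n$ nodes and girth at least five, a sequence of valid replacements of at most $\varepsilon n$ nodes each must raise the number of nodes plus edges by $\varepsilon n$ before it can bring that number below its initial value.

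*Key words:* Maximum stable set; reductions; edge projection; probing; proof complexity

## 1. Introduction

A *stable set* in a graph $G$ is a set of nodes no two of which are adjacent, and $\alpha(G)$ denotes the size of a maximum stable set (MSS). Algorithms for finding an MSS rely on reductions, which replace part of the graph by something simpler and change $\alpha$ by a known amount. The survey [12] catalogs dozens of them for the maximum weight stable set (MWSS) problem, and Fellows et al. [9] propose generating more by computer. Sewell, Jacobson, and Kaul [21] showed that several reductions have a common source in inequalities with two variables, and they used probing to find such inequalities. Their work raises the question of whether all reductions have a common source, or whether new principles will always be needed as larger subgraphs are considered.

Reductions have also been used to make graphs temporarily larger. The struction [7] applies to every nonempty graph and lowers $\alpha$ by one, but it rewrites an entire neighborhood and may increase the number of nodes quadratically at each step. Gellner et al. [11] alternate such increasing transformations with ordinary reductions. The closest earlier work is that of Figiel et al. [10], who apply known reductions backward as well as forward. They find experimentally that short sequences of such steps yield new reductions, and that inflating a graph by a fixed percentage often allows it to be reduced further. The results below determine what this method can achieve in principle.

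Let $G$ and $H$ be graphs that both contain a set of nodes $T$, called the *terminals*. All other nodes are *interior* and may be renamed freely. Write $G\equiv_T H$ if there is an integer $c$, the *offset*, such that

$$\alpha(H-X)=\alpha(G-X)+c\qquad\forall\, X\subseteq T. \tag{1}$$

This is the standard criterion for a valid substitution (see [9,15]). If a graph $F$ meets $G$ exactly in $T$, then $\alpha(G\cup F)$ is the maximum of $|S\setminus T|+\alpha(G-(T\setminus S))$ over the stable sets $S$ of $F$. Hence (1) gives $\alpha(H\cup F)=\alpha(G\cup F)+c$ for every $F$ attached at $T$. The converse follows by attaching a pendant node to each node of $X$. In this paper, a *reduction* is any pair with $G\equiv_T H$.

The paper has four parts. Section 2 defines the *elementary projection*, which involves at most six nodes and is a special case of the first example of probing in [21]. Section 3 proves that every reduction is a sequence of elementary projections and their inverses, and that domination and the surplus reductions do not have this property. Section 4 determines the length of the shortest such sequence, up to a polynomial, in terms of Extended Frege proofs. Section 5 proves that every system of local reductions must enlarge certain graphs by a constant factor, counting nodes plus edges, before it can shrink them. The sequences in Section 3 may be exponentially long, so no efficient algorithm for the MSS problem is implied.

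Since the complement of a stable set is a node cover, the results apply equally to the minimum node cover problem. Graphs are simple, and they are unweighted except in Corollary 9.

## 2. Elementary Projections

Throughout this section, the set $T$ of terminals is fixed. Let $N(u)$ be the neighborhood of $u$, $N[u]=N(u)\cup\{u\}$, and $d(u)=|N(u)|$. For a set $U$, let $N[U]=\bigcup_{u\in U}N[u]$ and $N(U)=N[U]\setminus U$.

Edge projections were introduced by Mannino and Sassano [18], following Lovász and Plummer [17]. For an edge $(u,v)$, let $N_{uv}=N(u)\cap N(v)$, $N_u=N(u)\setminus N[v]$, and $N_v=N(v)\setminus N[u]$. The *projection of* $(u,v)$ deletes $u$, $v$, and $N_{uv}$, and adds all missing edges between $N_u$ and $N_v$. We use it only when the deleted nodes are interior and $K=N(u)\setminus\{v\}$ is a clique, possibly empty. Such a node $u$ is called *nearly-simplicial* in [21], where the reduction is found by an out-probe on $v$. The same configuration is called a funnel in [22].

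The projection is *elementary* if, in addition, every deleted node has degree at most three. The deleted nodes and their neighbors then number at most six, so there are only finitely many types. A *move* is an elementary projection or the inverse of one. Write $G\sim H$ if a sequence of moves transforms $G$ into $H$.

A *lifting from $G$ to $H$ with gain $c$* is a map $w$ from stable sets of $G$ to stable sets of $H$ such that

$$w(S)\cap T\subseteq S\cap T\qquad\text{and}\qquad |w(S)|\ge |S|+c .$$

Condition (1) holds if and only if there are a lifting from $G$ to $H$ with gain $c$ and a lifting from $H$ to $G$ with gain $-c$.

**Proposition 1** *If $G\sim H$, then $G\equiv_T H$.*

**Proof.** It suffices to treat the case in which $H$ is the projection of $(u,v)$. Map a stable set $S$ of $G$ to $S\setminus\{v\}$ if $v\in S$, and to $S\setminus(K\cup\{u\})$ otherwise. The image contains no deleted node and misses $N_v$ or $N_u$, so this is a lifting with gain $-1$. A stable set of $H$ misses $N_u$ or $N_v$. Adding $u$ if it misses $N_u$, and $v$ otherwise, gives a lifting with gain $1$. ■

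An operation is *derivable* if it can be carried out by a sequence of moves that is computable in polynomial time and uses only $O(1)$ nodes more than the larger of the initial and final graphs. The inverse of a derivable operation is derivable.

### 2.1. *Nodes of Large Degree*

To *unfold* a node $y$ along a set $Z\subseteq N(y)$, delete the edges from $y$ to $Z$, add a path $y,p,y'$ on two new nodes, and connect $y'$ to $Z$. This is the inverse of the projection of $(p,y')$. It is a move when $|Z|\le2$, even if $y$ is a terminal.

**Proposition 2** *The projection of $(u,v)$ is derivable, whatever the degrees of the other nodes, in the following cases.*

*(1) $d(u)\le3$ and $N_{uv}=\emptyset$.*

*(2) $d(u)=2$ and $u$ lies in a triangle $u,v,w$.*

**Proof.** Let $x\in N_v$. Unfold $v$ along $\{u,x\}$, creating $p$ and $v'$, and then project $(u,v')$. Both steps are moves, and afterward $N(p)=K\cup\{v\}$. If $p$ is renamed $u$, the net effect is to replace the edge $(v,x)$ by edges from $K$ to $x$. Repeat until $N_v=\emptyset$.

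In case (1), node $v$ now has degree one, and an elementary projection of $(u,v)$ completes the operation. In particular, unfolding along any set is derivable.

In case (2), node $v$ now has degree two. Unfold $w$ along $N(w)\setminus\{u,v\}$, creating $p$ and $w'$. An elementary projection deletes $u$, $v$, and $w$. Then $p$ has degree one, and case (1) deletes $p$ and $w'$. ■

To *factor* an edge $(a,b)$, let $B=N(a)\cap N(b)$, delete the edges from $\{a,b\}$ to $B$, and add nodes $u,v$ with $N(u)=\{a,b,v\}$ and $N(v)=B\cup\{u\}$. This is the inverse of a projection of type (1), so it is derivable.

### 2.2. *Domination and Probing*

A node $a$ *dominates* another node $b$ if $N[a]\subseteq N[b]$.

**Proposition 3** *Deleting an interior node that is dominated by an interior node is derivable. So is deleting an isolated interior node.*

**Proof.** Suppose $a$ dominates $b$, and factor $(a,b)$. Now $a$ has degree two and lies in the triangle $a,b,u$, which Proposition 2(2) deletes. The remaining new node $v$ has the neighborhood that $a$ has in $G-b$. To delete an isolated node $a$, add a node $b$ adjacent only to $a$, which $a$ dominates, and project $(a,b)$. ■

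The next operation is due to Butz, Hammer, and Haussmann [2]. In the language of [21], it is an in-probe on $c$ followed by domination.

**Proposition 4** *Let $a$ and $b$ be adjacent interior nodes, and let $c\notin N[b]$ satisfy $N(a)\setminus N[b]\subseteq N(c)$. Then adding the edge $(b,c)$ is derivable.*

**Proof.** Let $C=N(a)\setminus N[b]$. The hypotheses imply $c\notin N[a]$. If $C=\emptyset$, then $b$ can be deleted and restored with the new edge by Proposition 3.

Suppose $C=\{y\}$. Unfold $y$ along $\{a,c\}$ and factor $(a,b)$. Now $N(a)=\{u,b,y'\}$ with $u$ adjacent to $b$, and $N(y')=\{p,a,c\}$. The projection of $(a,y')$ is elementary and connects $b$ to $c$. The same three operations apply when $(b,c)$ is present from the start, and they produce the same graph. This proves the case $|C|=1$.

In general, add a node $b^*$ adjacent to $N[b]\cup\{c\}$, which $b$ dominates. For each $y\in C$ we have $N(b^*)\setminus N[b]=\{c\}\subseteq N(y)$. The previous case, applied to $b^*,b,y$, therefore adds the edges $(b,y)$ one at a time. Now $a$ dominates $b$. Delete $b$ and rename $b^*$ as $b$. ■

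Let $r$ be an interior node. Let $X_0$ and $X_1$ be sets of other nodes such that every node of $X_0$ is adjacent to every node of $X_1$. To *split* $r$ on $(X_0,X_1)$, replace it by adjacent nodes $r_0,r_1$, and connect $r_i$ to $N(r)\cup X_{1-i}$. This is the inverse of the magnet reduction (see [13]).

**Corollary 5** *Splitting is derivable.*

**Proof.** Let $r_0=r$ and add $r_1$, which $r_0$ dominates. Since $N(r_1)\setminus N[r_0]\subseteq X_0$, Proposition 4 adds the missing edges from $r_0$ to $X_1$. ■

### 2.3. *Stable Maps*

Suppose $T$ is stable in graphs $A$ and $B$. Their *join* $A\vee B$ is formed by identifying their terminals and connecting every interior node of $A$ to every interior node of $B$. A *stable map* $f:A\to B$ fixes each terminal, sends interior nodes to interior nodes, and sends distinct nonadjacent nodes to distinct nonadjacent nodes. Thus $f$ is a homomorphism between the complements. The next result plays the role of the monotone rule in Chvátal's proof system [4].

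**Proposition 6** *Given a stable map $f:A\to B$, replacing $A\vee B$ by $B$ is derivable.*

**Proof.** Let $F$ be the union of $A$ and $B$ in which each interior node $a$ of $A$ is also connected to the interior nodes of $N_B[f(a)]$. We claim that $f(a)$ dominates $a$ in $F$. The interior neighbors of $f(a)$ in $B$ are adjacent to $a$ by construction, and its terminal neighbors are adjacent to $a$ because $f$ is a stable map. If an interior node $a'\ne a$ of $A$ is adjacent to $f(a)$, then $f(a')\in N_B[f(a)]$, so $a'$ is adjacent to $a$. Hence $F$ can be built from $B$ by Proposition 3.

Now take the interior nodes $a$ of $A$ in turn, and add all missing edges $(a,c)$ with $c$ interior in $B$. A neighbor of $f(a)$ outside $N[a]$ is a node of $A$ that was treated earlier, and is therefore adjacent to $c$. So Proposition 4 applies to $f(a),a,c$. The final graph is $A\vee B$. ■

## 3. Generating All Reductions

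Call a pair $G,H$ *normalized* if $T$ is stable in both graphs and there are liftings in both directions that have gain zero and leave $S\cap T$ unchanged.

**Proposition 7** *Suppose $G\equiv_T H$ and each graph has at most $n$ nodes. Then $O(n)$ derivable operations transform $G,H$ into a normalized pair with at most $4n$ nodes each.*

**Proof.** In both graphs, unfold each terminal $t$ along its whole neighborhood. This produces a copy of the original graph, with $t$ renamed $t'$, together with paths $t',p_t,t$.

Let $w$ be a lifting from $G$ to $H$ with gain $c$. For a stable set $S$ of the unfolded $G$, let $S_0$ be its part in the copy of $G$, omitting $t'$ whenever $t\notin S$. At most one node is omitted from each path, so $|S|\le|S_0|+|T|$. Define

$$w^+(S)=w(S_0)\cup(S\cap T)\cup\{p_t: t\in T\setminus S\}, \tag{2}$$

where $w(S_0)$ is read in the copy of $H$. This set is stable, because $t'\in w(S_0)$ implies $t\in S$. Its size is $|w(S_0)|+|T|\ge|S|+c$. The other direction is symmetric.

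Finally, assume without loss of generality that $c\ge0$, and add $c$ isolated nodes to the unfolded $G$. One lifting discards these nodes and the other includes all of them, so both gains become zero. ■

**Theorem 8** *$G\equiv_T H$ if and only if $G\sim H$. If both graphs have at most $n$ nodes, the moves can be chosen so that every intermediate graph has $O(n^2)$ nodes.*

**Proof.** One direction is Proposition 1. For the other, we may assume that the pair is normalized. By symmetry, it suffices to show that $H\vee G\sim H$.

We first show how to branch inside a join. Let $A$ be a factor of a join, $z$ a node of $A$, and $P$ the set of interior neighbors of $z$ in $A$. Start with $X_0=P$ and $X_1=\{z\}$. Take the other interior nodes $r$ of $A$ in turn, split $r$ on $(X_0,X_1)$, and add $r_i$ to $X_i$ for $i=0,1$. The two sets remain completely connected to each other. At the end, the factor $A$ has been replaced by $A^0\vee A^1$, where the interior of $A^i$ is $X_i\setminus T$. Here $A^1=A-P$. If $z$ is interior, then $A^0=A-z$. If $z$ is a terminal, then $A^0$ is $A$ with $z$ connected to every interior node.

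Starting from the factor $G$, branch on the nodes of $G$ in a fixed order, skipping those that have been deleted from the current factor. Consider a factor $A$ at a leaf of the resulting tree. Let $S$ be its interior, and let $T_1$ be the set of terminals at which branch 1 was taken. Then $S\cup T_1$ is stable in $G$, and in $A$ every terminal outside $T_1$ is adjacent to all of $S$.

Since the pair is normalized, $H$ has a stable set $S'\cup T_1$ with $S'$ interior and $|S'|\ge|S|$. Any injection of $S$ into $S'$ gives a stable map from $A$ to $H$, and hence to the join of all the other factors. Proposition 6 deletes $A$.

Traverse the tree depth first, deleting each leaf when it is reached. At any time there are $O(n)$ factors with $O(n)$ nodes each, and at the end only $H$ remains. ■

Since no terminal is deleted, the same moves work inside any graph attached to $G$ at $T$. Taking $T=\emptyset$ shows that every graph can be transformed into the empty graph. The number of projections minus the number of inverse projections is then $\alpha(G)$.

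For the MWSS problem, define $\equiv_T$ by (1) with the maximum weight $\alpha_b$ in place of $\alpha$, and require each terminal to have the same weight in both graphs. Nonadjacent nodes with the same neighbors are *twins*. Merging twins adds their weights.

**Corollary 9** *Every reduction for the MWSS problem with positive integer weights can be carried out by separating nodes into twins of weight one, performing moves, and merging twins.*

**Proof.** Replace each node $v$ of both graphs by $b_v$ twins, and let all copies of terminals be terminals. Deleting some of these copies amounts to lowering the terminal weights from $b$ to some $b'$, and

$$\alpha_{b'}(G)=\max_{X\subseteq T}\Big(\alpha_b(G-X)-\sum_{t\in T\setminus X}(b_t-b'_t)\Big).$$

The same formula holds for $H$. The two unweighted graphs are therefore equivalent, and Theorem 8 applies. ■

### 3.1. *Direct Reductions*

It is observed in [21] that the nearly-simplicial reduction is not an instance of the direct reductions considered there. For the following direct reductions, even arbitrary compositions with inverses are insufficient.

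(a) Delete a dominated node.

(b) Delete $N[S]$, where $S$ is stable and $N(S)$ can be matched into $S$.

(c) Suppose $S$ is stable, $|N(S)|=|S|+1$, and $|N(S')|>|S'|$ for every nonempty $S'\subseteq S$. Contract $N[S]$ to one node if $N(S)$ is stable, and delete $N[S]$ otherwise [21, Theorem 10].

Together these give the unweighted simplicial and surplus reductions, and every elementary projection with $d(u)\le2$.

**Proposition 10** *There is a graph on 18 nodes that cannot be transformed into the empty graph by (a), (b), (c), and their inverses.*

**Proof.** We use the projective packing number $\alpha_p(G)$ of Roberson [20]. It is the supremum of $\frac1m\sum_v\dim U_v$ over all $m$ and all assignments of subspaces $U_v\subseteq\mathbb R^m$ in which adjacent nodes receive orthogonal subspaces. We show that each reduction preserves $\alpha_p-\alpha$.

In (a), if $a$ dominates $b$, then $U_a$ can be replaced by $U_a\oplus U_b$ when $b$ is deleted. So $\alpha_p$ is unchanged.

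In (b), the matching shows that the dimensions on $N[S]$ sum to at most $m|S|$. Assigning $\mathbb R^m$ to $S$ and zero to $N(S)$ attains this without constraining other nodes. So $\alpha_p$, like $\alpha$, drops by $|S|$.

In (c), the bipartite graph between $S$ and $N(S)$ has positive surplus, so it contains a forest in which every node of $S$ has degree two [17, Section 1.3]. By counting edges, this is a spanning tree of $N[S]$. Grow it from a node of $N(S)$, each time adding a node $s\in S$ and its new neighbor $y$. If $D$ is the intersection of the subspaces at the nodes of $N(S)$ reached earlier, then $U_s\perp D+U_y$, and so

$$\dim U_s+\dim U_y+\dim D\le m+\dim(D\cap U_y).$$

Summing shows that the dimensions on $N[S]$ total at most $m|S|+\dim D^*$, where $D^*=\bigcap_{y\in N(S)}U_y$. The subspace $D^*$ can be assigned to the contracted node, and it is zero if $N(S)$ is not stable. Conversely, the subspace of the contracted node, or zero if there is none, can be assigned to all of $N(S)$, with its orthogonal complement assigned to all of $S$. Again $\alpha_p$, like $\alpha$, drops by $|S|$.

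There are 18 vectors in $\mathbb R^4$ that form nine orthogonal bases, with each vector in exactly two [3]. Their orthogonality graph has $2\alpha\le9$, hence $\alpha\le 4$, while $\alpha_p\ge18/4$. The empty graph has $\alpha_p=\alpha$. ■

## 4. The Number of Moves

Extended Frege is the usual propositional calculus with the ability to introduce abbreviations [6]. Pitassi and Urquhart [19] proved that it is polynomially equivalent to the Hajós calculus for non-3-colorable graphs. Jain and Jin [14] and Krajíček [16] related it to sequences of local changes in Boolean circuits. This section proves a corresponding result for stable set reductions. The additional difficulty is that a move must preserve an optimal value exactly, whereas a proof establishes one inequality at a time.

Represent sets by incidence vectors, and compute their sizes by the usual counting circuits. A *certificate* for $G\equiv_T H$ consists of an integer $c$, two Boolean circuits, and Extended Frege proofs that the circuits are liftings from $G$ to $H$ with gain $c$ and from $H$ to $G$ with gain $-c$. This formalizes the usual way of proving a reduction correct.

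Two standard facts will be used.

* An Extended Frege refutation of a set of clauses can be converted in polynomial time into an extended resolution refutation [6]. That is, one obtains a circuit on the given variables, with gates of fan-in at most two, and a resolution refutation of the given clauses together with *gate clauses*. A gate clause involves only one gate and its inputs, and is true whenever the gate has the correct value.
* Elementary facts about counting have Extended Frege proofs that can be constructed in polynomial time, by Cook's translation [5]. We need the additivity of size on disjoint sets, and the fact that "the $j$th element of $S$" is a bijection from $\{1,\dots,|S|\}$ to $S$.

A *chain* from $F_0$ to $F_L$ is a sequence of graphs in which $T$ is stable, such that each $F_{i+1}$ is either obtained from $F_i$ by a split or is the target of a given stable map from $F_i$. The graphs in a chain need not be equivalent.

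**Proposition 11** *From a chain from $G$ to $H$ and a chain from $H$ to $G$, a sequence of moves from $G$ to $H$ can be constructed in polynomial time.*

**Proof.** Let $G=F_0,\dots,F_L=H$ be the first chain. In a join that has $F_{i+1}$ as a factor, a factor $F_i$ can be deleted or inserted. For a stable map, this is Proposition 6. For a split, perform the split inside the factor $F_i$, and then apply Proposition 6 to the identity map between the two copies of $F_{i+1}$.

Starting from $F_L$, insert $F_{L-1},\dots,F_0$, and then delete $F_1,\dots,F_{L-1}$, in the orders listed. The result is $G\vee H$. The second chain connects this graph to $G$. ■

**Theorem 12** *Given $G$, $H$, and $T$, a sequence of moves from $G$ to $H$ can be converted into a certificate for $G\equiv_T H$ in polynomial time. Conversely, a certificate can be converted into a sequence of moves in polynomial time.*

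**Proof.** For a move, the liftings in Proposition 1 inspect at most six nodes and add or remove at most one. Their correctness follows from a bounded case analysis and elementary counting. Composing the circuits and proofs along a sequence gives a certificate.

Conversely, suppose a certificate is given. The construction (2) and its verification use only elementary counting, so we may assume that the certificate is for a normalized pair and its liftings. Let $w$ be the lifting from $G$ to $H$. We construct a chain from $G$ plus $M$ isolated nodes to $H$ plus $M$ isolated nodes, for any $M$ above a polynomial bound. The same construction applies in the other direction, and Propositions 3 and 11 then complete the proof.

*Step 1: Refutations.* Let $x$ be the incidence vector of $S\subseteq V(G)$. For interior nodes $v$ of $G$ and $h$ of $H$, introduce a separate gate $y_{v,h}$. It equals one when, for some $j$, $v$ is the $j$th interior node of $S$ and $h$ is the $j$th interior node of $w(S)$. Let $\rho_{v,h}$ be the partial assignment

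$$
\begin{aligned}
y_{v,h}&=1,\\
y_{v',h'}&=0 &&\text{for all interior } v'\ne v \text{ and interior } h'\in N_H[h],\\
x_t&=0 &&\text{for all } t\in T\cap N_H(h).
\end{aligned}
$$

If $S$ is stable, then $w(S)$ is stable, has the same terminals, and has at least as many interior nodes. So if $v\in S$, then $\rho_{v,h}$ holds for some $h$. This statement follows from the certificate by elementary counting.

We therefore obtain in polynomial time one circuit $\Gamma$, which includes the gates $y_{v,h}$, and for each interior $v$ a resolution refutation $R_v$. Its initial clauses are the unit clause $x_v$, the *edge clauses* $\neg x_a\vee\neg x_b$ for the edges $(a,b)$ of $G$, gate clauses of $\Gamma$, and the *target clauses* $\neg\rho_{v,h}$.

*Step 2: Labels.* We describe graphs by conflicts between partial assignments, as in Feige et al. [8]. Every node has a partial assignment as its *label*, and the interior nodes are partitioned into *cells*. We maintain the rule that two nodes are adjacent exactly when they are in the same cell or their labels conflict.

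Initially, each interior node is its own cell. A terminal $t$ has label $x_t=1$. An interior node $v$ of $G$ has the label that sets $x_v=1$ and $x_a=0$ for all $a\in N(v)$. The $M$ added nodes have empty labels.

Two operations give steps of a chain. To *query* a variable at an interior node whose label does not assign it, replace the node by two nodes in the same cell, one for each value. This is a split on $(X_0,X_1)$, where $X_i$ consists of the nodes whose labels give the variable the value $i$. The second operation shrinks the label of an interior node, and possibly identifies it with a node that has the same cell and label. This is a stable map.

*Step 3: Auxiliary cells.* Reserve one added node $z_{v,\gamma}$ for each interior node $v$ of $G$ and each $\gamma$ that is an edge of $G$ or a gate of $\Gamma$.

First, for each edge $\gamma=(a,b)$ and each $v$, split $z_{v,\gamma}$ on $(\{a\},\{b\})$. Label the copy adjacent to $a$ with $x_a=0$, and the other with $x_b=0$. The adjacency rule is preserved, because at this stage $a$ is the only node with $x_a=1$, and likewise for $b$.

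Next, take the gates $\gamma$ in the order of evaluation. For every $v$, query the inputs of $\gamma$ throughout the cell of $z_{v,\gamma}$. Then append the resulting value of $\gamma$ to all these labels. This changes no adjacency, since $\gamma$ occurs in no other label, and two of these labels that disagree on $\gamma$ already disagree on an input.

The auxiliary cells are not changed again. They have the following property.

$(*)$ A label that falsifies an edge clause or gate clause belonging to $\gamma$ conflicts with every label in the cell of $z_{v,\gamma}$.

*Step 4: Following the refutations.* Treat each interior node $v$ of $G$ as follows. Every node in its cell will represent a different clause $C$ of $R_v$, and its label will be the smallest assignment $\lambda(C)$ that sets $x_v=1$ and falsifies $C$. Begin by shrinking the label of $v$ to $x_v=1$, so that $v$ represents the empty clause.

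Go through $R_v$ backward. If the current clause is a resolvent and is represented by a node, query the resolved variable at that node, unless it is already assigned. Each resulting label falsifies one of the two premises, say $C$. Shrink it to $\lambda(C)$, and identify the node with the one already representing $C$, if there is one.

The cell always has $O(|R_v|)$ nodes. At the end, each node represents an initial clause other than $x_v$.

*Step 5: The final map.* Fix the terminals and the unreserved added nodes. Send the whole cell of $z_{v,\gamma}$ to the isolated node $z_{v,\gamma}$. Send a node in the cell of $v$ to $z_{v,\gamma}$ if it represents a clause belonging to $\gamma$, and to $h$ if it represents the target clause $\neg\rho_{v,h}$.

To see that this is a stable map, we check that distinct nodes with equal or adjacent images are adjacent. The nodes sent to $z_{v,\gamma}$ form a clique by $(*)$. Suppose two nodes are sent to interior nodes $h,h'$ with $h'\in N_H[h]$. Either they are in the same cell, or their labels contain $\rho_{v,h}$ and $\rho_{v',h'}$ with $v\ne v'$, and so conflict on $y_{v',h'}$. Finally, a node sent to a neighbor of a terminal $t$ has $x_t=0$ in its label and is adjacent to $t$. This completes the chain. ■

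For example, the two liftings for reduction (b) of Section 3.1 remove $N[S]$ and add $S$, and the matching gives a short proof that they are correct. This reduction therefore takes polynomially many moves, however large $S$ is. If $G$ can be covered by $\alpha(G)$ cliques, as every perfect graph can, then there are stable maps in both directions between $G$ and $\alpha(G)$ isolated nodes. Polynomially many moves then transform $G$ into the empty graph. For arbitrary graphs, the corresponding question is equivalent to a central open problem of proof complexity.

**Corollary 13** *Every graph on $n$ nodes can be transformed into the empty graph by $n^{O(1)}$ moves if and only if every tautology has an Extended Frege proof of polynomial size.*

**Proof.** Let $T=\emptyset$ and let $H$ be empty. Constant circuits are liftings with gains $-\alpha(G)$ and $\alpha(G)$, and their correctness is expressed by tautologies of polynomial size. Short proofs of these give short sequences by Theorem 12.

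Conversely, take an unsatisfiable 3-CNF formula with $k$ clauses. Form a graph $G$ with one node for each occurrence of a literal, connecting occurrences that are in the same clause or are complementary. Then $\alpha(G)<k$. A short sequence of moves gives a short proof that every stable set has fewer than $k$ nodes. Selecting the first true literal of each clause turns a satisfying assignment into a stable set of size $k$, provably by elementary counting. Together these give a short refutation. Every tautology reduces to this case by introducing abbreviations for its subformulas. ■

## 5. The Size of the Intermediate Graphs

The methods of [10,11] limit how much the graph may grow before it is reduced again. Chvátal [4] proved lower bounds on random graphs for a class of branching algorithms, but those algorithms only pass to subgraphs. Here the new part of the graph is arbitrary, and its structure has to be inferred from (1) alone.

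Let $\|G\|=|V(G)|+|E(G)|$. A *replacement of width $r$* transforms $H$ into $H'$, where $H\equiv_T H'$ and $H[T]=H'[T]$ for some set $T$ that omits at most $r$ nodes of $H$. There is no restriction on degrees, on the new nodes, or on the time needed to find the replacement. Substituting an equivalent graph for a subgraph with at most $r$ nodes, terminals included, is a replacement of width $r$.

**Theorem 14** *There is an $\varepsilon>0$ such that the following holds for a fraction $1-o(1)$ of the 27-regular graphs $G$ with $n$ labeled nodes and girth at least five, as the even integer $n$ tends to infinity. If $G=H_0,H_1,\dots,H_k$ is a sequence of replacements of width at most $\varepsilon n$ and $\|H_k\|<\|G\|$, then $\|H_i\|>\|G\|+\varepsilon n$ for some $i$.*

Apart from regularity and girth, the proof uses only the following property, for a constant $\delta>0$:

$$\text{every set of } s\le\delta n \text{ nodes spans at most } 9s/8 \text{ edges.} \tag{3}$$

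In the configuration model, a given set of $s\le n/4$ nodes violates (3) with probability at most $2^{27s}(2s/n)^{9s/8}$. There are at most $(en/s)^s$ such sets. So the failure probability is at most $\sum_{1\le s\le\delta n}\big(C(s/n)^{1/8}\big)^s$ for a constant $C$, and this is $o(1)$ when $\delta$ is small. The model produces a simple graph of girth at least five with probability bounded away from zero [1]. Hence almost all the graphs in the theorem satisfy (3).

Throughout the remainder of this section, let $G$ be such a graph with $n$ large, and put $\beta=\delta/330$. For $U\subseteq V(G)$, call a pair $(u,y)$ with $u\in U$ and $y\in N(u)$ *linked for $U$* if some path with at most three edges begins $u,y$ and ends in $U\setminus\{u\}$.

**Proposition 15** *If $|U|\le6\beta n$, then at most $9|U|/2$ pairs are linked for $U$.*

**Proof.** Suppose there are $p$ linked pairs, and choose a shortest path for each. The set $R$ of inner nodes of these paths is disjoint from $U$, and $|R|\le2p\le54|U|$. In the union of the paths, every node of $R$ has degree at least two, and the degrees on $U$ sum to at least $p$. By (3),

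$$|R|+p/2\le\tfrac98\big(|R|+|U|\big).$$

Using $|R|\le2p$ gives $p\le9|U|/2$. ■

The next proposition shows how to neutralize a small set $W$, so that adjacencies among three given nodes can be read from stability numbers.

**Proposition 16** *Let $W,Z\subseteq V(G)$ with $|W|\le\beta n$ and $|Z|\le3$. There are a set $Y\subseteq V(G)\setminus(W\cup N[Z])$ and an integer $\kappa$ such that*

$$\alpha(G[W\cup Y\cup Z'])=\kappa+\alpha(G[Z'])\qquad\text{whenever } Z\cap W\subseteq Z'\subseteq Z .$$

**Proof.** For nonempty $W_1\subseteq W\setminus Z$, at most $\frac92(|W_1|+3)<27|W_1|$ pairs are linked for $W_1\cup Z$. So some pair starting in $W_1$ is not linked. By removing nodes one at a time, we can order $W\setminus Z$ as $w_1,\dots,w_\ell$ and choose neighbors $y_i$ such that $(w_i,y_i)$ is not linked for $U_i=Z\cup\{w_1,\dots,w_i\}$.

Start with $I=\emptyset$. For $i=1,\dots,\ell$, add $y_i$ to $I$ if $w_i\notin I$. An added node $y_i$ lies outside $U_i$ and has no neighbor in $U_i\setminus\{w_i\}$. Thus it lies outside $N[Z]$ and differs from each earlier $y_j\in I$. It is not adjacent to such a $y_j$, since $w_i,y_i,y_j,w_j$ would then be a path.

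Hence $I$ is stable and misses $N[Z]$, and the edges $(w_i,y_i)$ match $W\setminus(Z\cup I)$ into $I$. So $I$ is an MSS of $G[(W\setminus Z)\cup I]$. Take $Y=I\setminus W$ and $\kappa=|I|$. ■

The main step is to show that a graph equivalent to $G$ must pay, in size, for every place where it differs from $G$.

**Proposition 17** *Suppose $G\equiv_{T_0}H$, $G[T_0]=H[T_0]$, and $|V(G)\setminus T_0|\le\beta n$. Then, after renaming nodes of $H$, there is a set $T_1$ such that $G\equiv_{T_1}H$, $G[T_1]=H[T_1]$, and*

$$|V(G)\setminus T_1|\le3\big(\|H\|-\|G\|\big).$$

**Proof.** Choose a largest set $T$ with $T_0\subseteq T\subseteq V(G)$ such that $G\equiv_T H$ after some renaming of the nodes of $H$ outside $T_0$. We do not require $G[T]=H[T]$. Put $W=V(G)\setminus T$ and $W'=V(H)\setminus T$. For $Y\subseteq T$, let

$$f_G(Y)=\alpha(G[W\cup Y]),\qquad f_H(Y)=\alpha(H[W'\cup Y]).$$

Then $f_H-f_G$ is a constant $c$. A *test set for $Z$* is a set $Y\subseteq T$ given by Proposition 16. Write $Y+t$ for $Y\cup\{t\}$.

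Call an edge of $G$ *lost* if it is not an edge of $H[T]$. Let $L$ be the set of terminals on lost edges. Let $A$ be the set of terminals that have a neighbor in $W'$, and let $B\subseteq A$ consist of those that have at least two.

*Claim 1: Every edge of $H[T]$ is an edge of $G$.* Let $t,t'\in T$ be distinct and nonadjacent in $G$, and let $Y$ be a test set for $\{t,t'\}$. Then $f_G(Y+t+t')=f_G(Y)+2$. The same holds for $f_H$, so $t$ and $t'$ are nonadjacent in $H$. It follows that a test set for $Z$ has no neighbor in $Z\cap T$ in either graph.

*Claim 2: $L\subseteq A$.* Suppose $(t,x)$ is lost and $t\in T\setminus A$. Take a test set for $\{t,x\}$, and form $Y$ by adding $x$ if $x\in T$. Then $f_G(Y+t)=f_G(Y)$. But $t$ is isolated in $H[W'\cup(Y+t)]$, so $f_H(Y+t)=f_H(Y)+1$, a contradiction.

*Claim 3: If distinct $t,t'\in A\setminus B$ have the same neighbor $z\in W'$ and $(t,x)$ is lost, then $x\in N_G(t')$.* First suppose $x=t'$, and let $Y$ be a test set for $\{t,t'\}$. Then $f_G(Y+t+t')=f_G(Y+t)$. In $H[W'\cup(Y+t+t')]$, both $t$ and $t'$ are pendant at $z$. So $f_H(Y+t+t')=f_H(Y+t)+1$, a contradiction.

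Next suppose $x\notin N_G[t']$. Take a test set for $\{t,t',x\}$, and form $Y$ by adding $x$ if $x\in T$. Then $f_G(Y+t')=f_G(Y+t)+1$. In $H$, adding either $t$ or $t'$ to $W'\cup Y$ adds a pendant node at $z$. So $f_H(Y+t')=f_H(Y+t)$, again a contradiction. This proves the claim.

For $z\in W'$, let $L_z$ be the set of neighbors of $z$ in $L\setminus B$. When $L_z\neq\emptyset$, there is a node $q_z$ of $G$ that meets every lost edge incident with $L_z$. If $|L_z|=1$, take its only member. Otherwise, Claim 3 shows that each such edge leads to a common neighbor of $L_z$, and this neighbor is unique because $G$ has no 4-cycle. Define

$$Q=W\cup B\cup(A\setminus L)\cup\{q_z: L_z\neq\emptyset\},\qquad m=|W'|+|B|+|A\setminus L|.$$

Then $|Q|\le|W|+m$. Each node of $L\setminus Q$ is on exactly one lost edge, and the other end of that edge is in $Q$. In particular, $Q$ meets every lost edge.

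Every lost edge has an end outside $T_0$, so $|L\cup W|\le28\beta n$. By (3), the number of lost edges is at most

$$|L\setminus Q|+\tfrac98|Q\cap(L\cup W)|\le|L|+|W|+\tfrac18|Q|.$$

The graph $H$ has at least $|A|+|B|$ edges between $T$ and $W'$. With Claim 2, this gives

$$\|H\|-\|G\|\ \ge\ m-2|W|-\tfrac18|Q|\ \ge\ \tfrac18\big(7m-17|W|\big). \tag{4}$$

*Claim 4: Every pair $(v,t)$ with $v\in W$ and $t\in N_G(v)$ is linked for $Q$.* Suppose $(v,t)$ is not. Then $t\in L\setminus Q$, so $(t,v)$ is its only lost edge, and $t$ has exactly one neighbor $v^*$ in $W'$.

Each $y\in N_G(t)\setminus\{v\}$ lies outside $Q$. It also lies outside $L$. Otherwise it would have a neighbor $q\in Q$, with $q\neq v$ because $G$ has no triangle, and the path $v,t,y,q$ would link the pair. Since $A\setminus L\subseteq Q$, it lies outside $A$ as well. Consequently, each node of $D=N_G[t]\setminus\{v\}$ is a terminal that has the same neighbors in $G-v$ and in $H-v^*$, and these neighbors are all terminals.

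Define $f'_G$ and $f'_H$ like $f_G$ and $f_H$, but for $G-v$ and $H-v^*$. Let $Y\subseteq T$. For a stable set $J\subseteq D\cap Y$, put $Y_J=Y\setminus(D\cup N_G(J))$. Classifying stable sets by their intersection with $D$ gives

$$f'_G(Y)=\max_J\big(|J|+f'_G(Y_J)\big),\qquad f'_H(Y)=\max_J\big(|J|+f'_H(Y_J)\big).$$

When $t$ is added to $Y_J$, it is pendant at $v$ in $G$ and at $v^*$ in $H$. Therefore

$$f'_G(Y_J)=f_G(Y_J+t)-1,\qquad f'_H(Y_J)=f_H(Y_J+t)-1 .$$

It follows that $f'_H-f'_G=c$. Renaming $v^*$ as $v$ now gives $G\equiv_{T\cup\{v\}}H$, which contradicts the choice of $T$. This proves the claim.

If $m<5|W|$, then $|Q|<6|W|\le6\beta n$, and Claim 4 and Proposition 15 give $27|W|\le\frac92|Q|<27|W|$. Hence $m\ge5|W|$. Now (4) yields $\|H\|-\|G\|\ge9m/20$, while $|Q|\le6m/5$. So $|Q|\le3(\|H\|-\|G\|)$.

Take $T_1=V(G)\setminus Q$. Since $T_1\subseteq T$, we have $G\equiv_{T_1}H$. Since $Q$ meets every lost edge, Claim 1 gives $G[T_1]=H[T_1]$. ■

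**Proof of Theorem 14.** Let $\varepsilon=\beta/4$, and suppose $\|H_i\|\le\|G\|+\varepsilon n$ for every $i$. We show by induction that, after renaming nodes, there is a set $T_i$ with $G\equiv_{T_i}H_i$, $G[T_i]=H_i[T_i]$, and

$$|V(G)\setminus T_i|\le3\big(\|H_i\|-\|G\|\big).$$

For $i=0$, take $T_0=V(G)$. Given $T_i$, intersect it with the terminal set of the replacement from $H_i$ to $H_{i+1}$. The intersection omits at most $3\varepsilon n+\varepsilon n=\beta n$ nodes of $G$. On it, $G$ and $H_{i+1}$ are equivalent and induce the same graph. Proposition 17 then supplies $T_{i+1}$. For $i=k$, the inequality gives $\|H_k\|\ge\|G\|$, a contradiction. ■

Since $\|G\|=29n/2$, Theorem 14 forces growth by a constant factor, while Theorem 8 shows that polynomial growth always suffices. We do not know whether a constant factor is always enough, or whether the lower bound holds when only nodes are counted.

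## References

[1] B. Bollobás. A probabilistic proof of an asymptotic formula for the number of labelled regular graphs. *European Journal of Combinatorics*, 1:311–316, 1980.

[2] L. Butz, P. L. Hammer, and D. Haussmann. Reduction methods for the vertex packing problem. In *Proceedings of the Seventh Conference on Probability Theory (Braşov, 1982)*, pages 73–79, 1985.

[3] A. Cabello, J. M. Estebaranz, and G. García-Alcaine. Bell–Kochen–Specker theorem: A proof with 18 vectors. *Physics Letters A*, 212:183–187, 1996.

[4] V. Chvátal. Determining the stability number of a graph. *SIAM Journal on Computing*, 6:643–662, 1977.

[5] S. A. Cook. Feasibly constructive proofs and the propositional calculus. In *Proceedings of STOC*, pages 83–97, 1975.

[6] S. A. Cook and R. A. Reckhow. The relative efficiency of propositional proof systems. *Journal of Symbolic Logic*, 44:36–50, 1979.

[7] Ch. Ebenegger, P. L. Hammer, and D. de Werra. Pseudo-Boolean functions and stability of graphs. *Annals of Discrete Mathematics*, 19:83–98, 1984.

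[8] U. Feige, S. Goldwasser, L. Lovász, S. Safra, and M. Szegedy. Interactive proofs and the hardness of approximating cliques. *Journal of the ACM*, 43:268–292, 1996.

[9] M. R. Fellows, L. Jaffke, A. I. Király, F. A. Rosamond, and M. Weller. What is known about vertex cover kernelization? arXiv:1811.09429, 2018.

[10] A. Figiel, V. Froese, A. Nichterlein, and R. Niedermeier. There and back again: On applying data reduction rules by undoing others. In *Proceedings of ESA*, 2022. arXiv:2206.14698.

[11] A. Gellner, S. Lamm, C. Schulz, D. Strash, and B. Zaválnij. Boosting data reduction for the maximum weight independent set problem using increasing transformations. In *Proceedings of ALENEX*, pages 128–142, 2021.

[12] E. Großmann, K. Langedal, and C. Schulz. A comprehensive survey of data reduction rules for the maximum weighted independent set problem. arXiv:2412.09303, 2024.

[13] A. Hertz and D. de Werra. A magnetic procedure for the stability number. *Graphs and Combinatorics*, 25:707–716, 2009.

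[14] A. Jain and Z. Jin. Indistinguishability obfuscation via mathematical proofs of equivalence. In *Proceedings of FOCS*, 2022.

[15] B. M. P. Jansen and J. J. H. M. Wulms. Lower bounds for protrusion replacement by counting equivalence classes. arXiv:1609.09304, 2016.

[16] J. Krajíček. Extended Frege proofs, circuits and rewriting. arXiv:2606.13367, 2026.

[17] L. Lovász and M. D. Plummer. *Matching Theory*. North-Holland, Amsterdam, 1986.

[18] C. Mannino and A. Sassano. Edge projection and the maximum cardinality stable set problem. In *Cliques, Coloring, and Satisfiability*, DIMACS Series, Volume 26, pages 205–219. American Mathematical Society, 1996.

[19] T. Pitassi and A. Urquhart. The complexity of the Hajós calculus. *SIAM Journal on Discrete Mathematics*, 8:464–483, 1995.

[20] D. E. Roberson. *Variations on a Theme: Graph Homomorphisms*. PhD thesis, University of Waterloo, 2013.

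[21] E. C. Sewell, S. H. Jacobson, and H. Kaul. Reductions for the stable set problem. *Algorithmic Operations Research*, 6:40–55, 2011.

[22] M. Xiao and H. Nagamochi. Confining sets and avoiding bottleneck cases: A simple maximum independent set algorithm in degree-3 graphs. *Theoretical Computer Science*, 469:92–104, 2013.
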